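\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\Q}{\mathcal Q}
\newcommand{\Per}{\mathcal P}
\newcommand{\G}{\mathcal G}
\newcommand{\he}{\hat\eta}

\title{Threshold selection at the knot of the gradient estimators\\ for the residual dependence index}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $q$-gradient estimators of the residual dependence index $\eta$ form a fan of trajectories around the Hill plot. Israelsson, Black, Neves and Walshaw suggested, on the evidence of simulations, that the threshold at which this fan turns over, the knot, minimises the mean squared error. We obtain the limit law of the knot and the exact order of the mean squared error of the rank-based Hill estimator evaluated there. When the bias decays like a power, the knot always gives the optimal rate in probability, but the limiting error has a power tail governed by the smallest $q$ in the fan. The mean squared error is of optimal order if and only if this $q$ is less than $2\eta/(1+2\eta)$. A factor $\log n$ is lost at the boundary and a power of $n$ beyond it. For the Gaussian copula, whose bias decays logarithmically, the knot is asymptotically optimal, constant included. The proofs reduce the whole fan to a persistence problem for one Brownian motion.
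\end{abstract}

\noindent{\scriptsize\textbf{KEY WORDS AND PHRASES:}} Asymptotic independence, Brownian motion, Hill estimator, persistence exponent, strong approximation, threshold selection

\section{Introduction}

Two variables can be asymptotically independent and still be large together much more often than independent variables would be. The residual dependence index of \citet{LT96} measures this effect. Like any tail index, it is estimated from a number $m$ of upper order statistics, and the estimate can change appreciably with $m$.

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of a pair $(X,Y)$ with continuous marginal distribution functions $F_1,F_2$, and put
\[
V:=\{1-F_1(X)\}\vee\{1-F_2(Y)\},\qquad G(v):=P(V\le v).
\]
The residual dependence index is $\eta$ if $G$ is regularly varying at zero with index $1/\eta$. We work throughout with $\eta\in(0,1)$, which implies asymptotic independence.

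\citet{IBNW} estimate $\eta$ by a family $\he_q(m)$, $q>0$, in which $q=1$ is the Hill estimator. On plotting several members against $m$, they observe a point where the curves with $q<1$ and those with $q>1$ exchange sides, and beyond which they spread apart. They call it the knot, report that it falls near the minimiser of the Hill estimator's mean squared error, and use it to analyse rainfall in Ghana. The proposal is attractive, since it calls for no critical value and no resampling. It comes without a formal definition or any theory, however. This paper asks whether the knot of a single sample is in fact a good threshold, and whether it matters which curves are plotted.

\subsection{Background}

Asymptotic normality of rank-based estimators of $\eta$ along deterministic sequences $m$ is established in \citet{Draisma04} and \citet{GG13}. In the univariate setting the functional behind $\he_q$ is known as the mean-of-order-$p$ or harmonic moment estimator \citep{BGP13,BSS14}.

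Most of the theory of threshold selection is univariate; see \citet{BD26} for a review. \citet{DK98} and \citet{Dan01} estimate the optimal $m$ consistently, the latter by using the difference of two estimators as a proxy for the bias. The closest relative of the knot is the rule of \citet{GH01}, which stops when a bias diagnostic exceeds a critical value and attains the optimal rate without estimating a second order parameter. The knot can be thought of as a rule of this kind with critical value zero. \citet{Wager14} studies another rule that dispenses with second order estimation, and shows in a Gaussian limit model that its relative loss has a non-degenerate law. \citet{DJRW20} find a non-normal limit for the minimum distance procedure. \citet{BT15} and \citet{LST25} give finite-sample bounds, valid with high probability, under one-sided conditions on the bias.

Convergence in distribution does not decide a claim about mean squared error. The risk of an adaptive estimator may be dominated by rare samples on which $m$ is chosen far too small, and the probability of such samples has to be found to the right order. For the knot this is a persistence probability. That a random walk with weights $j^\gamma$ stays positive with exponent $\gamma+1/2$ is known from \citet{AB11} and \citet{DSW18}, and the stability of such probabilities under small moving boundaries goes back to \citet{Uch80}. Here several nonlinear rank statistics must keep their signs simultaneously, and the estimation error must be controlled on that rare event.

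\subsection{Our contribution}

Let $q_*<1$ be the smallest value of $q$ plotted. The behaviour of the knot is governed by
\begin{equation}\label{theta}
\theta:=\frac12+\eta\Bigl(\frac1{q_*}-1\Bigr).
\end{equation}

\noindent\textbf{(i)} Under the usual second order condition with parameter $\tau>0$, the knot is of the same order $k$ as the optimal $m$. The Hill estimator at the knot converges at the optimal rate $k^{-1/2}$, and its limit law has tail exponent $2\theta$.

\noindent\textbf{(ii)} Its actual mean squared error is of order $k^{-1}$, $k^{-1}\log k$ or $k^{-\theta}$, according as $\theta>1$, $\theta=1$ or $\theta<1$. We know of no earlier transition of this kind for a threshold selection rule. In practical terms, the fan should contain one curve with small $q$.

\noindent\textbf{(iii)} For logarithmic bias, as in the Gaussian copula, the ratio of the mean squared error at the knot to the smallest one over all fixed $m$ tends to one.

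\noindent\textbf{(iv)} For one particular $q$ the limit law of the knot is explicit, and stopping there removes the asymptotic bias of the Hill estimator. By contrast, the knot of trajectories whose bias has already been removed comes too late to be used with the Hill estimator.

All statements concern a fixed distribution as $n\to\infty$.

\subsection{Organisation of the paper}

Section~\ref{S:main} defines the knot and states the main theorems. Section~\ref{S:bias} deals with bias reduction, and Section~\ref{S:ex} works out four copulae. The two underlying results, a strong approximation and a persistence estimate, are stated in Section~\ref{S:basic}. All proofs are in Section~\ref{S:proofs}.

\section{Estimation of the residual dependence index at the knot}\label{S:main}

Let $\psi(v)$ be one of $1/v$, $-1/\log(1-v)$ and $1/2-1/\log(1-v)$. These correspond to standard Pareto, unit Fr\'echet and shifted unit Fr\'echet marginals. The pseudo-observations are
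\[
Z_i:=\psi(\hat V_i),\qquad \hat V_i:=1-\frac{\operatorname{rank}(X_i)\wedge\operatorname{rank}(Y_i)}{n+1},
\]
with descending order statistics $Z_{(1)}\ge\dots\ge Z_{(n)}$. With $a=1-1/q$, the gradient estimators and the estimator of \citet{Hill75} are
\[
\he_q(m):=\frac1a\biggl[1-\Bigl\{\frac1m\sum_{i=1}^m\Bigl(\frac{Z_{(i)}}{Z_{(m+1)}}\Bigr)^{a}\Bigr\}^{-1}\biggr]\quad(q\ne1),
\qquad
\he_1(m):=\frac1m\sum_{i=1}^m\log\frac{Z_{(i)}}{Z_{(m+1)}}.
\]
Put $\gamma_q:=\eta(1/q-1)$. A \emph{fan} is a finite set $\Q\subset(0,\infty)\setminus\{1\}$ with $q_*:=\min\Q<1$ and $\gamma_q>-1/2$ for all $q\in\Q$. The last requirement is the usual condition for a finite asymptotic variance, and it holds whenever $q\le2$. A subscript $*$ stands for $q_*$, so that $\theta=1/2+\gamma_*$.

We say that the fan is \emph{open at $m$ with orientation} $o\in\{-1,1\}$ if
\[
o\,(1-q)\{\he_q(m)-\he_1(m)\}>0\qquad\text{for all }q\in\Q .
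\]
The curves with $q<1$ then lie on one side of the Hill plot and those with $q>1$ on the other. Given the right end $M$ of the plotted range, the \emph{knot} is
\begin{equation}\label{knot}
K:=\min\bigl\{m\in\{1,\dots,M\}:\ \text{the fan is open with the same orientation at }m+1,\dots,M\bigr\}.
\end{equation}
The condition is vacuous for $m=M$. When $\Q$ has one element, $K$ is simply the last crossing of that curve with the Hill plot.

\subsection{Assumptions}

Let $U$ be the tail quantile function of $\psi(V)$, and let $f(u):=\log U(e^u)$. We assume one of the following.

\medskip
\noindent\textbf{(P)} \emph{Power bias.} There are $\tau>0$ and a function $A$, ultimately of constant sign, such that for all $x>0$
\[
\lim_{t\to\infty}\frac{\log U(tx)-\log U(t)-\eta\log x}{A(t)}=\frac{1-x^{-\tau}}{\tau}.
\]
In this case we put $\beta(t):=-\tau A(t)$.

\medskip
\noindent\textbf{(L)} \emph{Logarithmic bias.} The function $f$ is ultimately twice continuously differentiable, with $f'(u)\to\eta$ and $f''(u)\sim-\omega/u^2$ for some $\omega\neq0$. In this case we put $\tau:=0$, $A(t):=f'(\log t)-\eta\sim\omega/\log t$ and $\beta(t):=-\omega/\log^2t$.

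\medskip
Condition (P) is the standard second order condition. Both conditions involve only the diagonal of the copula. We write $s$ for the ultimate sign of $A$, and abbreviate $A_m:=A(n/m)$ and $\beta_m:=\beta(n/m)$. The function $A$ gives the size of the bias, whereas $\beta$ gives the spread of the fan.

Since $|\beta|$ is regularly varying with index $-\tau$ and tends to zero, there is an intermediate sequence of integers $k=k(n)$ such that
\begin{equation}\label{k}
\sqrt k\,|\beta_k|\longrightarrow\eta(1+\tau).
\end{equation}
Under (P), $k=n^{2\tau/(1+2\tau)+o(1)}$. Under (L), $k\sim\eta^2\omega^{-2}\log^4n$. Of the plotted range we ask only that
\[
M/n\to0\qquad\text{and}\qquad M/k\to\infty .
\]
The choice $M=\lfloor n/\log n\rfloor$ serves for every distribution considered here.

\subsection{Limit distribution and mean squared error}

Let $W$ be a standard Brownian motion. Then
\begin{equation}\label{JY}
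B(t):=W(t)-\int_0^t\frac{W(u)}u\,du
\end{equation}
is also a standard Brownian motion \citep{JY90}, and $W(t)/t=-\int_t^\infty u^{-1}dB(u)$. Define
\[
J_q(t):=\int_0^tu^{\gamma_q}\{dB(u)+u^\tau du\},\qquad
T:=\sup\Bigl\{t>0:\min_{q\in\Q}J_q(t)\le0\Bigr\},
\]
and, for $\tau>0$, $H(t):=W(t)/t+t^\tau/\tau$. The notation $\asymp$ means that the ratio of the two sides is bounded away from zero and infinity.

\begin{theorem}\label{T:law}
Under (P) or (L), $0<T<\infty$ almost surely, $K/k\to T$ in distribution, and $P(T\le\varepsilon)\asymp\varepsilon^\theta$ as $\varepsilon\downarrow0$. Under (P),
\[
\Bigl(\frac Kk,\ \frac{s\sqrt k}{\eta}\{\he_1(K)-\eta\}\Bigr)\stackrel d\longrightarrow\bigl(T,H(T)\bigr),
\qquad\text{and}\qquad
P\bigl(|H(T)|>x\bigr)\asymp x^{-2\theta}\quad(x\to\infty).
\]
\end{theorem}

The next theorem is the main result. It compares true mean squared errors, without truncation, through the ratio
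\[
\mathcal R_n:=\frac{E\{\he_1(K)-\eta\}^2}{\min_{1\le m\le M}E\{\he_1(m)-\eta\}^2}.
\]

\begin{theorem}\label{T:risk}
\textup{(i)} Under (P), the denominator of $\mathcal R_n$ is asymptotic to $\eta^2h_\tau/k$, where
\[
h_\tau:=\min_{t>0}EH(t)^2=\Bigl(1+\frac1{2\tau}\Bigr)\Bigl(\frac2\tau\Bigr)^{1/(1+2\tau)}.
\]
Moreover,
\[
\begin{array}{ll}
\mathcal R_n\to EH(T)^2/h_\tau<\infty&\quad\text{if } q_*<2\eta/(1+2\eta),\\[3pt]
\mathcal R_n\asymp\log n&\quad\text{if } q_*=2\eta/(1+2\eta),\\[3pt]
\mathcal R_n\asymp k^{1-\theta}&\quad\text{if } q_*>2\eta/(1+2\eta).
\end{array}
\]
\textup{(ii)} Under (L), the numerator and the denominator are both asymptotic to $\omega^2/\log^2n$. Hence $\mathcal R_n\to1$ for every fan.
\end{theorem}

\begin{remark}
The three cases in (i) are $\theta>1$, $\theta=1$ and $\theta<1$. Adding curves with $q>q_*$ can change the law of $T$, but not the exponent. Any $q_*<1/2$ is sufficient for $\eta\ge1/2$, and $q_*=0.1$ is sufficient for $\eta>1/18$.
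\end{remark}

\begin{remark}
The failure for $\theta\le1$ is not cured by ignoring the erratic left end of the plot. Replacing $K$ by $K\vee\ell_n$ with $\ell_n=o(k)$ leaves the limit $H(T)$ unchanged. This limit has infinite second moment, so the ratio still diverges by Fatou's lemma.
\end{remark}

\section{Reduced bias estimation}\label{S:bias}

At its best deterministic threshold the Hill estimator has a bias of the same order as its standard deviation. For one fan, stopping at the knot cancels this bias, and the limit can be computed.

\begin{theorem}\label{T:match}
Assume (P), let $\Q=\{\eta/(\eta+\tau)\}$, and put $\nu:=1/(1+2\tau)$. Then $\nu T^{1+2\tau}$ has the $\chi^2_1$ distribution and $EH(T)=0$. If $\tau>1/2$, then
\[
\lim_{n\to\infty}\mathcal R_n=\frac{(1+\nu)^2\,\Gamma(1/2-\nu)}{(1-\nu)^{1-\nu}\,8^{\nu}\sqrt\pi}>1 .
\]
\end{theorem}

For $\tau=1$ the limit is about $3.66$. We have not evaluated the constant in Theorem~\ref{T:risk}(i) for other fans, nor shown that it always exceeds one.

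\citet{IBNW} also locate a knot on bias-corrected trajectories, and suggest carrying it over to the uncorrected Hill estimator. This loses the optimal rate whenever the correction succeeds. The dominant bias of $\he_q(m)$ under (P) is $A_m(1+\gamma_q)/(1+\gamma_q+\tau)$, and we allow any method of removing it.

\begin{theorem}\label{T:corr}
Assume (P). For two distinct values $q\in\{q_1,q_2\}\subset\Q\cup\{1\}$, let $\tilde\eta_q$ be statistics such that, for every $x>1$,
\[
\max_{k/x\le m\le xk}\sqrt k\,\Bigl|\tilde\eta_q(m)-\he_q(m)+A_m\frac{1+\gamma_q}{1+\gamma_q+\tau}\Bigr|\stackrel P\longrightarrow0 .
\]
Let $\tilde K$ be the largest $m\le M$ at which the sign of $\tilde\eta_{q_1}-\tilde\eta_{q_2}$ differs from its sign at $M$, with $\tilde K=1$ if there is none. Then $\tilde K/k\to\infty$ and $\sqrt k\,|\he_1(\tilde K)-\eta|\to\infty$ in probability.
\end{theorem}

\section{The knot for four copulae}\label{S:ex}

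We take shifted Fr\'echet marginals, for which $\psi(v)=v^{-1}\{1-v^2/12+O(v^3)\}$. We consider independence and the three models simulated by \citet{IBNW}.

\begin{example}
Under independence $G(v)=v^2$, so (P) holds with $\eta=1/2$ and $\tau=1$. For the Frank copula with parameter $\vartheta>0$ we have $G(v)=\vartheta(1-e^{-\vartheta})^{-1}v^2\{1-\vartheta v+O(v^2)\}$, so $\eta=\tau=1/2$. For the Ali--Mikhail--Haq copula with parameter $-1$ we have $G(v)=2v^3/(1+v^2)$, so $\eta=1/3$ and $\tau=2/3$.
\end{example}

\begin{example}
The Gaussian copula with correlation $0<|\vartheta|<1$ satisfies (L) with $\eta=(1+\vartheta)/2$ and $\omega=-\vartheta/2$. To see this, write $v=1-\Phi(x)=e^{-y}$ and $\lambda=\{(1-\vartheta)/(1+\vartheta)\}^{1/2}$, so that $G'(v)=2\{1-\Phi(\lambda x)\}$. The normal hazard rate satisfies $h(x)=x+x^{-1}+O(x^{-3})$ and $h'(x)=1-x^{-2}+O(x^{-4})$. Hence
\[
g(y):=-\frac{d}{dy}\log G'(e^{-y})=\frac{\lambda h(\lambda x)}{h(x)}\to\lambda^2,\qquad g'(y)\sim-\frac{1-\lambda^2}{2y^2}.
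\]
With $u=-\log G(v)$, dominated convergence gives
\[
\frac{dy}{du}=\int_0^\infty\exp\Bigl(-w-\int_y^{y+w}g\Bigr)dw\to\frac1{1+\lambda^2}=\eta,
\qquad \frac{d^2y}{du^2}\sim-\eta^3g'(y)\sim\frac{\vartheta}{2u^2}.
\]
Finally $f(u)=\log\psi(e^{-y})$, and $\log\psi(e^{-y})-y$ is $O(e^{-y})$ together with its first two derivatives.
\end{example}

Table~\ref{tab} applies Theorem~\ref{T:risk} to the fan $\{1/2,3/2\}$, whose values of $q$ are those plotted for the Ghana rainfall data. This fan lies exactly on the boundary when $\eta=1/2$. The fan in the simulations of \citet{IBNW} extends down to $q=0.1$ and gives the optimal order in all four models.

\begin{table}[ht]
\centering
\begin{tabular}{lcccc}
\toprule
Copula&$\theta$&Best fixed $m$&Knot&$\mathcal R_n$ bounded iff\\
\midrule
Independence&$1$&$n^{-2/3}$&$n^{-2/3}\log n$&$q_*<1/2$\\
Frank&$1$&$n^{-1/2}$&$n^{-1/2}\log n$&$q_*<1/2$\\
Ali--Mikhail--Haq&$5/6$&$n^{-4/7}$&$n^{-10/21}$&$q_*<2/5$\\
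Gaussian&$1+\vartheta/2$&$(\log n)^{-2}$&$(\log n)^{-2}$&always\\
\bottomrule
\end{tabular}
\caption{Order of the mean squared error of the Hill estimator for $\Q=\{1/2,3/2\}$. The last column refers to a general fan.}\label{tab}
\end{table}

\section{Basic asymptotic results}\label{S:basic}

From here on, $c$ and $C$ are positive constants, and $\varepsilon_n$ is a deterministic null sequence. They may change from line to line, but never depend on $m$, $\ell$ or the sample, and the constants do not depend on $n$. Statements are for all sufficiently large $n$.

Let $V_{(1)}\le\dots\le V_{(n)}$ be the ordered copies of $V$, and put $\xi_j:=G(V_{(j)})$ and $\xi_{n+1}:=1$. As $G$ is continuous, the $\xi_j$ are uniform order statistics and $\psi(V_{(j)})=U(1/\xi_j)$ almost surely. By R\'enyi's representation, the variables $E_j:=j\log(\xi_{j+1}/\xi_j)$ are independent unit exponentials. We extend them to an infinite sequence and set $S(t):=\sum_{j\le t}(E_j-1)$.

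By \citet{KMT76}, a stretch of $S$ of length $N$ can be coupled with a Brownian motion so that their uniform distance exceeds $C\log N+x$ with probability at most $Ce^{-cx}$. We make this coupling \emph{independently} on the blocks $(0,1]$ and $(2^{b-1},2^b]$, $b\ge1$, and join the pieces into a Brownian motion $W$. For $\ell$ a power of two, the increments of $W$ after time $\ell$ are then independent of $\mathcal F_\ell:=\sigma\{S(t),W(t):t\le\ell\}$.

Let $\delta:=\frac18\min_{q\in\Q\cup\{1\}}(\frac12+\gamma_q)\le\frac1{16}$. With $S_b$ and $W_b$ the increments of $S$ and $W$ from time $2^{b-1}$, define
\[
R_0:=|S(1)|+\sup_{t\le1}\frac{|W(t)|}{t^{1/2-\delta}},\qquad
R_b:=\sup_{2^{b-1}<t\le2^b}\Bigl\{\frac{|S_b(t)-W_b(t)|}{t^{1/4}}+\frac{|W_b(t)|}{t^{1/2+\delta}}\Bigr\},
\]
and $R:=1\vee\sup_bR_b$. For every $p\ge1$,
\begin{equation}\label{Rb}
ER_b^p\le C_p2^{-p\delta b},
\end{equation}
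so $R$ has moments of all orders. Summing over blocks gives, for $t\ge1$,
\begin{equation}\label{coup}
|S(t)-W(t)|+\sup_{|t'-t|\le1}|W(t')-W(t)|\le CRt^{1/4},\qquad |W(t)|\le CRt^{1/2+\delta}.
\end{equation}
The oscillation bound holds because $S$ is constant between integers. We put $\Lambda:=(C_0R)^{C_0}$, where $C_0\ge8$ is a sufficiently large constant, and
\[
N_q(t):=(1+\gamma_q)\,t^{-1-\gamma_q}\int_0^tu^{\gamma_q}dW(u).
\]
In particular $N_1(t)=W(t)/t$.

The first basic result approximates the trajectories from the index $\Lambda$ onwards. The law of $\Lambda$ does not depend on $n$, which is what allows us to avoid spurious logarithms in Theorem~\ref{T:risk}.

\begin{theorem}\label{T:approx}
Assume (P) or (L). There are $\kappa\in(0,1/8]$, $p_0>2$, events $\Omega_n$ with $P(\Omega_n^c)=O(n^{-r})$ for every $r$, and random variables $1\le\Xi\le e^{CR}$ with $E\Xi^{p_0}\le C$, such that the following holds on $\Omega_n$. For $q\in\Q\cup\{1\}$ and $\Lambda\le m\le M$,
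\begin{equation}\label{approx}
\Bigl|\he_q(m)-\eta-A_m-\frac{\beta_m}{1+\gamma_q+\tau}-\eta N_q(m)\Bigr|\le\Xi_q\,m^{-1/2-\kappa}+(m^{-\kappa}+\varepsilon_n)|\beta_m|,
\end{equation}
where $\Xi_q=1$ for $q\le1$ and $\Xi_q=\Xi$ for $q>1$. For $q=1$ the inequality holds for all $1\le m\le M$ if $\Xi_1$ is replaced by $C\Lambda^2$.
\end{theorem}

Integration by parts shows that the gaps between the fan and the Hill plot are all driven by the Brownian motion \eqref{JY}:
\begin{equation}\label{D}
D_q(t):=\frac{N_q(t)-N_1(t)}{\gamma_q}=t^{-1-\gamma_q}\int_0^tu^{\gamma_q}dB(u).
\end{equation}
For $\lambda\ge1$, let $\Per(\ell,\lambda)$ be the event that, for one of the two signs,
\[
\pm\sqrt t\,D_*(t)>-\lambda\{(\ell/t)^\kappa+(t/k)^\kappa\}\qquad\text{for all }t\in[\ell,k].
\]
This event increases with $\ell$, and it is sure when $\ell>k$.

\begin{theorem}\label{T:pers}
\textup{(i)} Let $\zeta_\ell:=\ell^{-1/2}\sup_{t\le\ell}|W(t)|$. For all $p\ge0$ and $\lambda\ge1$ there is $C$ such that
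\[
E\bigl[(\zeta_\ell+R)^p;\ \Per(\Lambda\ell,\lambda)\bigr]\le C(\ell/k)^\theta,\qquad1\le\ell\le k .
\]
\textup{(ii)} For every $c_0>0$ there is $c>0$ with the following property. For $1\le\ell\le k/6$ there is an event $\G(\ell)$, of probability at least $c(\ell/k)^\theta$, on which
\begin{gather*}
D_*(\ell)\le-\ell^{-1/2},\qquad N_1(t)\le-\ell^{-1/2}\quad(\ell\le t\le2\ell),\\
D_q(t)\ge t^{-1/2}(\ell/t)^\kappa-c_0k^{-1/2}\mathbf 1\{t>k\}\qquad(t\ge2\ell,\ q\in\Q).
\end{gather*}
\end{theorem}

\section{Proofs}\label{S:proofs}

We prove the results of Section~\ref{S:basic} first. Let $\Psi(y):=\int_0^y(y-w)e^{-\tau w}dw$. Under either assumption, as $t=e^u\to\infty$ and uniformly for $y$ bounded below,
\begin{align}
f(u+y)-f(u)-\{\eta+A(t)\}y&=\beta(t)\{\Psi(y)+o(1)(1+|y|^3)\},\label{exp}\\
f(u+y)-f(u)-\{\eta+A(t)\}y&=o(1)(1+|y|).\label{potter}
\end{align}
Under (P) these hold because the convergence in (P) is uniform for $x$ bounded away from zero \citep[Theorem~B.2.18]{dHF06}. Under (L) they follow from Taylor's formula, since $f'\to\eta$ and $|f''(u+w)/\beta(t)-1|\le o(1)+C|w|/u$. In both cases $A^2\le C|\beta|$ ultimately, and $|\beta_m|\le C|\beta_{m'}|$ for $m\le m'\le M$. In particular,
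\begin{equation}\label{beta}
|\beta_m|\le Ck^{-1/2}\quad(m\le k),\qquad|\beta_m|\ge ck^{-1/2}\quad(k\le m\le M).
\end{equation}
We also have the deterministic bound $0\le\he_1(m)\le\log(Z_{(1)}/Z_{(n)})\le2\log n$. Hence $\Omega_n^c$ contributes negligibly to every moment considered below.

\begin{proof}[\textbf{Proof of Theorem~\ref{T:approx}}]
Summation by parts and \eqref{coup} give, for $1\le i\le m\le n$,
\begin{equation}\label{e}
e_{i,m}:=\log\frac{\xi_{m+1}}{\xi_i}-\log\frac mi=\int_i^m\frac{dW(u)}u+O(Ri^{-3/4})=O(Ri^{-1/2+\delta}).
\end{equation}
Put $i_0:=\lceil R^3\rceil$. Taking $m=n$ shows that $cj/n\le\xi_j\le Cj/n$ for $j\ge i_0$. It also shows that $z:=\log^+\{1/(n\xi_1)\}\le CR$. A union bound gives $P(z>x)\le e^{-x}$, so $\Xi:=e^{(1/2-7\delta)z}$ has the stated properties. Write $L_i:=\log(Z_{(i)}/Z_{(m+1)})$.

\emph{Step 1: the ranks.} Fix $\eta'\in(\eta,1)$, and take $\eta''\in(\eta',1)$ so close to one that $1-\eta''\le\frac\delta2(\eta''/\eta'-1)$. Let $G_{1n}$ and $G_{2n}$ be the empirical distribution functions of the $1-F_1(X_i)$ and of the $1-F_2(Y_i)$. Define
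\[
\Omega_n:=\bigl\{|G_{ln}(v)-v|\le(v/n)^{1/2}\log n\ \text{ for } n^{-\eta''}\le v\le1,\ l=1,2\bigr\}.
\]
Bernstein's inequality at the points $j/n$, with monotonicity in between, gives $P(\Omega_n^c)\le Cne^{-c\log^2n}$.

The number $(1+1/n)\hat V_i$ lies between $\min_lG_{ln}(V_i)$ and $\max_lG_{ln}(V_i)$. Both bounds are nondecreasing functions of $V_i$, so they pass to the order statistics. Also, $\log\psi$ is a Lipschitz function of $\log v$ on $(0,1/2]$. Therefore, on $\Omega_n$,
\begin{equation}\label{rank}
|\log Z_{(j)}-\log U(1/\xi_j)|\le C(nV_{(j)})^{-1/2}\log n\qquad\text{if }n^{-\eta''}\le V_{(j)}\le1/4 .
\end{equation}
By regular variation, $V_{(j)}$ is small and at least $\xi_j^{\eta'}$ whenever $\xi_j$ is small. For $i_0\le j\le M+1$, the left side of \eqref{rank} is thus $O(\rho_j)$, where
\[
\rho_j:=j^{-\eta'/2}n^{-(1-\eta')/2}\log n\le\rho_1\to0 .
\]

The first $i_0$ order statistics need a separate bound. Suppose that $i_0\le M$. If $V_{(1)}<n^{-\eta''}$, then $z\ge(\eta''/\eta'-1)\log n$, while $Z_{(1)}/\psi(V_{(1)})\le Cn^{1-\eta''}$. Otherwise \eqref{rank} applies to $j=1$. In both cases $\log Z_{(1)}\le f(\log n+z)+\delta z/2+C$. By \eqref{potter},
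\begin{equation}\label{crude}
0\le L_i\le L_1\le C+(\eta+\delta)(\log m+z),\qquad i\le m,\quad i_0\le m\le M .
\end{equation}
For $q>1$ we have $0<a<1$ and $a\eta\le1/2-8\delta$, so this gives $e^{aL_i}\le C\Xi m^{1/2-7\delta}$. For $q<1$ we have $e^{aL_i}\le1$.

Since $L_1$ increases with $m$, \eqref{crude} also yields
\begin{equation}\label{crudeH}
\he_1(m)\le C(R+\log m),\qquad 1\le m\le M .
\end{equation}
If $i_0>M$, then $R\ge\log n$ because $M\ge c\log^4n$, and \eqref{crudeH} holds trivially.

\emph{Step 2: linearisation.} Let $\Lambda\le m\le M$. Write $u_i=i/m$, $x_i=-\log u_i$, $\eta_m=\eta+A_m$, $\gamma=\gamma_q$ and $\gamma'=-a\eta_m=\gamma+O(A_m)$. Apply \eqref{exp} and \eqref{potter} at $t=n/m$ to both $1/\xi_i$ and $1/\xi_{m+1}$, and use \eqref{e} and \eqref{rank}. For $i_0\le i\le m$ we obtain $L_i=\eta_mx_i+d_i$, where $|d_i|\le C+\varepsilon_nx_i$ and
\[
d_i=\eta_me_{i,m}+\beta_m\Psi(x_i)+O\bigl\{|\beta_m|(\varepsilon_n+Ri^{-1/2+\delta})(1+x_i^3)+\rho_i\bigr\}.
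\]
Consequently
\begin{equation}\label{lin}
e^{aL_i}=u_i^{\gamma'}(1+ad_i)+O(u_i^{\gamma-\delta}d_i^2),\qquad
d_i^2\le C\{R^2i^{-1+2\delta}+\beta_m^2(1+x_i^6)+\rho_i\}.
\end{equation}
All the weights that occur are at most $Cu_i^{\gamma-\delta}(1+x_i^6)\le Cu_i^{-1/2+6\delta}$, and
\[
\frac1m\sum_{i=1}^mu_i^{-1/2+6\delta}\,i^{-r}\le Cm^{-\min(r,\,1/2+4\delta)},\qquad r\ge0 .
\]
Hence the remainders in \eqref{e}, in $d_i$ and in \eqref{lin} all average to $O(\mathcal E)$, where
\[
\mathcal E:=R^4\bigl\{\Xi_qm^{-1/2-4\delta}+(|A_m|+|\beta_m|)m^{-1/2+\delta}\bigr\}+\rho_m+\varepsilon_n|\beta_m| .
\]
By \eqref{crude} and the bounds following it, the indices $i<i_0$ contribute $O(\mathcal E)$ to the average of the $e^{aL_i}$, and to the average of the $L_i$ when $q=1$. They contribute $O(R^4m^{-1/2-6\delta})$ to the averages of the main terms.

The main terms are Riemann sums:
\begin{align*}
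\frac1m\sum_{i=1}^m u_i^{\gamma'}&=\frac1{1+\gamma'}+O(\mathcal E),\\
\frac{\beta_m}m\sum_{i=1}^m u_i^{\gamma'}\Psi(x_i)&=\frac{\beta_m}{(1+\gamma)^2(1+\gamma+\tau)}+O(\mathcal E),\\
\frac{\eta_m}m\sum_{i=1}^m u_i^{\gamma'}\int_i^m\frac{dW(u)}u&=\frac{\eta N_q(m)}{(1+\gamma)^2}+O(\mathcal E).
\end{align*}
In the first two, the integrands have derivatives $O(u^{-3/2+6\delta})$, so the discretisation error is $O(m^{-1/2-6\delta})$. Replacing $\gamma'$ by $\gamma$ in the second costs $O(A_m\beta_m)$. In the third, replacing $(\eta_m,\gamma')$ by $(\eta,\gamma)$ costs $O(RA_mm^{-1/2+\delta})$, and Fubini's theorem gives
\[
\frac1m\int_0^m\Bigl(\frac vm\Bigr)^\gamma\int_v^m\frac{dW(u)}u\,dv=\frac{N_q(m)}{(1+\gamma)^2}.
\]
On $(i-1,i]$, $i\ge2$, this integrand differs from its value at $i$ by $O(Ru_i^\gamma i^{-3/4})$, by \eqref{coup}. The interval $(0,1]$ contributes $O(Rm^{-1-\gamma})$, by the definition of $R_0$.

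For $q=1$ we add the relation $m^{-1}\sum x_i=1+O(m^{-1}\log m)$ and conclude that the left side of \eqref{approx} is $O(\mathcal E)$. For $q\ne1$ we have shown that
\[
\frac1m\sum_{i=1}^me^{aL_i}=\frac1{1+\gamma'}+\frac a{(1+\gamma)^2}\Bigl\{\eta N_q(m)+\frac{\beta_m}{1+\gamma+\tau}\Bigr\}+O(\mathcal E).
\]
The term in braces is $O(Rm^{-1/2+\delta}+|\beta_m|)$. It is small for $m\ge\Lambda$ and large $C_0$, and its square is $O(\mathcal E)$. The left side is bounded away from zero: it is at least one if $q>1$, and $\mathcal E$ is small if $q<1$. We may therefore apply the map $x\mapsto(1-1/x)/a$ and expand at $1/(1+\gamma')$, where its value is $\eta_m$. Again the left side of \eqref{approx} is $O(\mathcal E)$.

\emph{Step 3: the size of $\mathcal E$.} Since $A_m^2\le C|\beta_m|$,
\[
|A_m|m^{-1/2+\delta}\le Cm^{-1/4+\delta}(m^{-1/2}+|\beta_m|).
\]
Next, write $\rho_m=m^{-1/2}(m/n)^{(1-\eta')/2}\log n$ and let $\sigma=1/(4\tau+4)$. If $n/m\ge n^\sigma$, then $\rho_m\le m^{-1/2-2\kappa}$ for a sufficiently small $\kappa>0$. Otherwise $|\beta_m|\ge n^{-\sigma(\tau+1/2)}$ and $m>n^{1-\sigma}$, so that $\rho_m\le m^{-1/4}|\beta_m|$. Thus, for small $\kappa$,
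\[
\mathcal E\le CR^4m^{-2\kappa}(\Xi_qm^{-1/2}+|\beta_m|)+\varepsilon_n|\beta_m| .
\]
Choosing $C_0$ so that $CR^4\Lambda^{-\kappa}\le1$ proves \eqref{approx}. For $q=1$ and $m<\Lambda$, \eqref{coup} and \eqref{crudeH} bound the left side of \eqref{approx} by $C\Lambda\le C\Lambda^2m^{-1/2-\kappa}$.
\end{proof}

We shall use the theorem of \citet{Pitt82} that jointly Gaussian variables with nonnegative covariances are associated: increasing functions of them are nonnegatively correlated. It applies to Wiener integrals of nonnegative functions, and it extends to the path events below by discretising time. The first part of the next proof combines optional stopping with a correlation inequality, a device borrowed from the work on moving boundaries; see \citet{DSW18}.

\begin{lemma}\label{L:cond}
If $\ell$ is a power of two and $\lambda\ge1$, then $P\{\Per(\ell,\lambda)\mid\mathcal F_\ell\}\le C(\lambda+\zeta_\ell)^{2\theta/\kappa}(\ell/k)^\theta$.
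\end{lemma}

\begin{proof}
We first bound the unconditional probability, for any real $0<\ell\le k$ and $\lambda=1$. By symmetry it suffices to treat the sign $+$. The martingale $I(t):=\int_0^tu^{\gamma_*}dB(u)$ has variance $t^{2\theta}/(2\theta)$. Let $g(t):=t^\theta\{(\ell/t)^\kappa+(t/k)^\kappa\}$, which is increasing. Let $\sigma$ be the first time $t\ge\ell$ at which $I(t)+g(t)\le0$, and put $\pi(t):=P(\sigma>t)$. Association, followed by optional stopping, gives
\[
ct^\theta\pi(t)\le E\{I(t)+g(t)\}^+\,\pi(t)\le E[I(t)+g(t);\sigma>t]=E\{I(\ell)+g(\ell)\}^++\int_\ell^t\pi\,dg .
\]
The first term on the right is at most $C\ell^\theta$, and $\int_\ell^ku^{-\theta}dg(u)\le C$. Gronwall's inequality, applied to $t^\theta\pi(t)$, yields $\pi(k)\le C(\ell/k)^\theta$. Using this bound on the interval $[\ell\lambda^{1/\kappa},k\lambda^{-1/\kappa}]$ gives
\begin{equation}\label{uncond}
P\{\Per(\ell,\lambda)\}\le C\lambda^{2\theta/\kappa}(\ell/k)^\theta,
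\end{equation}
which is trivial if that interval is empty.

The increments of $B$ after $\ell$ are not independent of $\mathcal F_\ell$, so the conditional bound needs a further argument. Let $W'$ follow a new, independent Brownian motion up to time $\ell$, and have the increments of $W$ afterwards. Then $W'$ is a Brownian motion independent of $\mathcal F_\ell$. Mark the objects built from it with a prime. Since $\gamma_*>0$, integration by parts in the first form of \eqref{D} gives
\[
\sqrt t\,|D_*(t)-D_*'(t)|\le C(\zeta_\ell+\zeta_\ell')(\ell/t)^{1/2},\qquad t\ge\ell .
\]
As $\zeta'_\ell$ is independent of $(S,W)$,
\[
P(\zeta_\ell'\le1)\,P\{\Per(\ell,\lambda)\mid\mathcal F_\ell\}\le P\bigl\{\Per'(\ell,\lambda+C\zeta_\ell+C)\mid\mathcal F_\ell\bigr\}.
\]
The first factor is a positive constant, and \eqref{uncond} applies to the right side.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{T:pers}}]
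(i) Suppose that $2^i\le R<2^{i+1}$, so that $\Lambda\le\Lambda_i:=(C_02^{i+1})^{C_0}$. If $i\ge1$, then $R_b\ge2^i$ for some $b$, because $R_b\to0$ almost surely. Let $\ell'$ be the least power of two exceeding $2^b\Lambda_i\ell$. On the event considered, $\Per(\Lambda\ell,\lambda)$ implies $\Per(\ell',\lambda)$. The variables $R_b$ and $\zeta_\ell$ are $\mathcal F_{\ell'}$-measurable, and $\zeta_\ell$ and $\zeta_{\ell'}$ are distributed as $\zeta_1$. By Lemma~\ref{L:cond} and the Cauchy--Schwarz inequality, the pair $(i,b)$ contributes at most
\[
C\,2^{ip}\,P(R_b\ge2^i)^{1/2}\,(2^b\Lambda_i\ell/k)^\theta .
\]
By \eqref{Rb}, $P(R_b\ge2^i)\le C_r2^{-r(i+\delta b)}$ for every $r$. The sum over $(i,b)$ is therefore at most $C(\ell/k)^\theta$. For $i=0$ we argue in the same way, with $b=0$ and no condition on $R_b$.

(ii) By Brownian scaling we may take $\ell=1$ and $k\ge6$. Put $\bar B(t):=B(t)+\frac12c_0k^{-1/2}(t-k)^+$. Define $\bar D_q$ by the last expression in \eqref{D} with $\bar B$ in place of $B$, and let $\bar I(t):=\int_0^tu^{\gamma_*}d\bar B(u)$. Then
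\[
0\le\bar D_q(t)-D_q(t)\le c_0k^{-1/2}\mathbf 1\{t>k\}.
\]
Integration by parts gives the comparison formula
\begin{equation}\label{compare}
\bar D_q(t)-\bar D_*(t)=(\gamma_*-\gamma_q)\,t^{-1-\gamma_q}\int_0^tu^{\gamma_q-\gamma_*-1}\bar I(u)\,du .
\end{equation}
Thus, once $\bar D_q\ge\bar D_*$, this remains true for as long as $\bar D_*$ stays positive. This is the reason why only $q_*$ enters the exponent.

With a large constant $x$ to be chosen, let $\G_0$ be the event that
\begin{gather*}
D_*(1)<-1,\qquad \bar I(3)>x,\qquad \int_t^3\frac{dB(u)}u>1\ \text{ for }t\in[1,2],\\
D_q>1\ \text{ on }[2,3]\ \text{ for }q\in\Q,\qquad D_q(3)>D_*(3)\ \text{ for }q\ne q_* .
\end{gather*}
Define also
\begin{align*}
\G_1&:=\Bigl\{x+\int_3^tu^{\gamma_*}dB(u)\ge t^{\theta-\kappa}\text{ for }3\le t\le k\Bigr\},\\
\G_2&:=\Bigl\{\int_3^tu^{\gamma_*}d\bar B(u)\ge t^\theta\text{ for }t\ge k\Bigr\},\qquad
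\G_3:=\Bigl\{\int_3^\infty\frac{dB(u)}u\ge0\Bigr\},
\end{align*}
and let $\G(1)$ be the intersection of the four events. On it, \eqref{compare} gives $\bar D_q(t)\ge\bar D_*(t)\ge t^{-1/2-\kappa}$ for $t\ge3$. Moreover $N_1(t)=-\int_t^\infty u^{-1}dB(u)\le-1$ on $[1,2]$. So all the required inequalities hold.

The event $\G_0$ depends on $B$ up to time $3$. The other three are increasing events in Wiener integrals of nonnegative functions over $(3,\infty)$. Hence $P\{\G(1)\}\ge\prod_{j=0}^3P(\G_j)$, and it remains to bound the factors. Clearly $P(\G_3)=1/2$.

For $\G_1$, change time to $v=(t^{2\theta}-3^{2\theta})/(2\theta)$. It suffices that a Brownian motion started at $x$ stays above $g_0(v):=C(1+v)^{1/2-\kappa/(2\theta)}$ until a time $v_k\asymp k^{2\theta}$. By Doob's transform, this has probability $E[x/\varrho(v_k);\ \varrho\ge g_0\text{ on }[0,v_k]]$, where $\varrho$ is a three-dimensional Bessel process started at $x$. The Dvoretzky--Erd\H os test gives $\varrho(v)/g_0(v)\to\infty$ almost surely. Since $\varrho$ increases with its starting point, we can fix $x$ so that $\varrho\ge g_0$ on $[0,\infty)$ with probability at least $1/2$. As $E\varrho(v)^2=x^2+3v$, it follows that $P(\G_1)\ge ck^{-\theta}$.

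For $\G_2$, the variable $k^{-\theta}\int_3^ku^{\gamma_*}dB$ is centred normal with variance bounded below. It is independent of $k^{-\theta}\inf_{t\ge k}\{\int_k^tu^{\gamma_*}d\bar B-t^\theta\}$. The latter has a law free of $k$, and it is finite because the drift grows like $t^{\theta+1/2}$. Hence $P(\G_2)\ge c$.

Finally, $\G_0$ does not involve $k$. It is defined by strict inequalities for finitely many continuous Gaussian processes on $[1,3]$. By the Cameron--Martin theorem it has positive probability as soon as one smooth path satisfies these inequalities. We prescribe such a path through $\varphi=\bar I$, smooth and zero near the origin. Take $\varphi(1)<-1$, and $\varphi>\max(x,3^{1+\gamma_*})$ on $[2,3]$. Give $\varphi$ a positive bump in $(1,2)$, tall enough to make the integral in \eqref{compare} positive at $t=2$ for every $q$. Only the condition on
\[
\int_t^3\frac{dB(u)}u=\bigl[u^{-1-\gamma_*}\varphi(u)\bigr]_t^3+(1+\gamma_*)\int_t^3u^{-2-\gamma_*}\varphi(u)\,du
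\]
remains, and it is met by adding a tall positive bump in $(2,3)$.
\end{proof}

\subsection{Proofs for Section~\ref{S:main}}

We take $s=1$. For $s=-1$, change the sign of the estimation errors and use $-W$ in place of $W$. Theorem~\ref{T:pers} holds equally for $-W$, since part (i) is symmetric and part (ii) concerns only the law of $W$.

Put $\Delta_q(m):=\{\he_q(m)-\he_1(m)\}/(\eta\gamma_q)$. The fan is open at $m$ with orientation $1$ exactly when all the $\Delta_q(m)$ are positive. By Theorem~\ref{T:approx}, on $\Omega_n$ and for $\Lambda\le m\le M$,
\begin{equation}\label{gap0}
\Delta_q(m)=D_q(m)+\frac{|\beta_m|}{\eta(1+\tau)(1+\gamma_q+\tau)}+O\bigl\{\Xi_qm^{-1/2-\kappa}+(m^{-\kappa}+\varepsilon_n)|\beta_m|\bigr\}.
\end{equation}
With $C_0$ large enough, this implies
\begin{equation}\label{gap}
c|\beta_m|-C\Xi_qm^{-1/2-\kappa}\le\Delta_q(m)-D_q(m)\le C|\beta_m|+C\Xi_qm^{-1/2-\kappa}.
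\end{equation}
Let
\[
\zeta^*:=\sqrt k\max_{q\in\Q\cup\{1\}}\sup_{t\ge k}|N_q(t)|,\qquad\Theta:=\zeta^*+\Lambda^2+k^{-\kappa}\Xi .
\]
The law of $\zeta^*$ is free of $k$. Being the finite supremum of a Gaussian process, it has moments of all orders. Thus $E\Theta^{p_0}\le C$.

\begin{lemma}\label{L:knot}
Assume (P) or (L).

\textup{(a)} For every $p\ge0$ and $1\le\ell\le k$,
\[
E\bigl[|\he_1(K)-\eta-A_K|^p;\ \ell/2<K\le\ell,\ \Omega_n\bigr]\le C_p\,\ell^{-p/2}(\ell/k)^\theta,\qquad P(K\le\ell)\le C(\ell/k)^\theta .
\]

\textup{(b)} On $\{K>k\}\cap\Omega_n$ we have $|\beta_K|+|\he_1(K)-\eta-A_K|\le C\Theta k^{-1/2}$.

\textup{(c)} There are $\ell_0$ and $c_1>0$ such that, for all integers $\ell_0\le\ell\le c_1k$,
\[
P\bigl\{\ell\le K<2\ell,\ |\he_1(K)-\eta-A_K|\ge\tfrac12\eta\ell^{-1/2}\bigr\}\ge c(\ell/k)^\theta .
\]
Under (P), the term $A_K$ may be deleted in all three statements.
\end{lemma}

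\begin{proof}
(a) Suppose that $K\le\ell$ and that $\Omega_n$ occurs. Then $\Delta_*$ has constant sign on $(\ell,M]$. By \eqref{beta} and \eqref{gap}, and because $\Xi_*=1$, one of the two signs satisfies $\pm D_*(m)>-Ck^{-1/2}-Cm^{-1/2-\kappa}$ for all integers $m\in[\Lambda\ell,k]$. For real $t\ge\Lambda\ge R^8$, \eqref{coup} gives $|D_*(t)-D_*(\lceil t\rceil)|\le CRt^{-3/4}\le Ct^{-1/2-\kappa}$. Hence $\Per(\Lambda\ell,C)$ occurs. For $\ell/2<m\le\ell$, Theorem~\ref{T:approx} gives $|\he_1(m)-\eta-A_m|\le C(\zeta_\ell+\Lambda^2)\ell^{-1/2}$. Both claims now follow from Theorem~\ref{T:pers}(i).

(b) If $\Lambda>k$, then $\sqrt k|\beta_K|\le\Lambda$. Suppose that $\Lambda\le k$. By \eqref{knot}, the fan fails to be open with orientation $1$ at $m=K$ or at $m=M$. For that $m$, \eqref{gap} gives $|\beta_m|\le C\Theta k^{-1/2}$. Since $|\beta_K|\le C|\beta_M|$, the bound on $\beta_K$ follows in either case. Theorem~\ref{T:approx} then gives the other bound.

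(c) By \eqref{beta}, we can choose $c_0$ so that the term $c|\beta_m|$ in \eqref{gap} is at least $c_0k^{-1/2}$ for $k\le m\le M$. Since $\G(\ell)\subset\Per(2\ell,1)\subset\Per(\Lambda\ell,1)$, Theorem~\ref{T:pers}(i) gives $P\{\G(\ell),R>r\}\le Cr^{-1}(\ell/k)^\theta$. For a large fixed $r$, the event $\G(\ell)\cap\{R\le r\}\cap\Omega_n$ therefore has probability at least $c(\ell/k)^\theta$.

On this event $\Lambda$ and $\Xi$ are bounded by constants. For large $\ell_0$ and small $c_1$, \eqref{gap} gives
\[
\Delta_*(\ell)\le-\ell^{-1/2}+Ck^{-1/2}+C\ell^{-1/2-\kappa}<0,\qquad
\Delta_q(m)\ge(\ell^\kappa-C)m^{-1/2-\kappa}>0
\]
for all $q\in\Q$ and $2\ell\le m\le M$. Hence $\ell\le K<2\ell$. By \eqref{approx},
\[
\he_1(K)-\eta-A_K\le-\eta\ell^{-1/2}+Ck^{-1/2}+\ell^{-1/2-\kappa}\le-\tfrac12\eta\ell^{-1/2}.
\]
Under (P) we have $|A_m|=|\beta_m|/\tau$, and $A_K$ is absorbed in each of the above estimates.
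\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{T:law}}]
By the law of the iterated logarithm, the martingale part of $J_q$ dominates its drift near zero, and the drift dominates near infinity. Hence $0<T<\infty$.

Almost surely, $\min_qJ_q$ takes negative values in every left neighbourhood of $T$. Otherwise the minimum of some $J_q$ over an interval $[r_1,r_2]$ with positive rational endpoints would be exactly zero. That has probability zero, since $J_q(r_1)$ has a density and is independent of the later increments.

Build $J_q$, $H$ and $T$ from the Brownian motion $k^{-1/2}W(k\,\cdot)$; their joint law does not depend on $n$. By \eqref{k} and regular variation, $\sqrt k|\beta_{\lceil kt\rceil}|\to\eta(1+\tau)t^\tau$ locally uniformly on $(0,\infty)$. So \eqref{gap0} and \eqref{approx} give, in probability and locally uniformly,
\[
\sqrt k\,\Delta_q(\lceil kt\rceil)-t^{-1-\gamma_q}J_q(t)\to0,\qquad
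\frac{\sqrt k}\eta\{\he_1(\lceil kt\rceil)-\eta\}-H(t)\to0,
\]
the second under (P) only. By \eqref{beta} and \eqref{gap}, on $\Omega_n\cap\{\Lambda\le k\}$ and for $x\ge1$ and $xk\le m\le M$,
\[
\sqrt k\,\Delta_q(m)\ge c-\sqrt k\sup_{t\ge xk}|D_q(t)|-C\Xi k^{-\kappa}.
\]
The right side is positive with probability tending to one as $n\to\infty$ and then $x\to\infty$. Now $\min_qJ_q$ is positive to the right of $T$, and negative at points arbitrarily close on its left. It follows that $K/k-T\to0$ in probability. Continuity of $H$ gives the joint convergence.

The bounds on $P(T\le\varepsilon)$ follow on letting $n\to\infty$ in Lemma~\ref{L:knot}(a) and (c), with $\ell$ proportional to $\varepsilon k$. The lower bound on $P(|H(T)|>x)$ follows from (c) with $\ell\sim k/(16x^2)$. For the upper bound, take $p>2\theta$. Apply Markov's inequality to (a) with $\ell=k2^{-j}$, and to (b), where $k^{-\kappa}\Xi\to0$ in probability. In the limit,
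\[
P(|H(T)|>x)\le C\sum_{j\ge0}2^{-j\theta}\min\{1,(2^{j/2}/x)^p\}+Cx^{-p}\le Cx^{-2\theta},\qquad x\ge1 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{T:risk}}]
We start with the denominator. Put $\mu_m:=A_m+\beta_m/(1+\tau)$. This equals $-\beta_m/\{\tau(1+\tau)\}$ under (P), and is asymptotic to $\omega/\log(n/m)$ under (L). In both cases $|\beta_m|\le C|\mu_m|$. Along any sequence $m\to\infty$ with $m\le M$, Theorem~\ref{T:approx} therefore gives
\[
E\{\he_1(m)-\eta\}^2\sim\eta^2/m+\mu_m^2 .
\]
For fixed $m$, \eqref{rank} and regular variation show that $\he_1(m)$ converges in law to $\eta(E_1+\dots+E_m)/m$. Its mean squared error then stays away from zero, so the minimising $m$ tends to infinity.

Under (P), $k(\eta^2/m+\mu_m^2)$ tends to $\eta^2(t^{-1}+t^{2\tau}/\tau^2)$ if $m/k\to t\in(0,\infty)$, and to infinity if $m/k$ tends to zero or infinity. The minimum is $\eta^2h_\tau$, attained where $t^{1+2\tau}=\tau/2$. Under (L), $\mu_m^2\ge\{1+o(1)\}\omega^2/\log^2n$ uniformly in $m\le M$, and the choice $m=k$ attains this bound.

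We turn to the numerator. Summing Lemma~\ref{L:knot}(a) over $\ell=k2^{-j}\ge1$ and adding part (b) gives, for $2\le p\le p_0$,
\begin{equation}\label{moment}
k^{p/2}E|\he_1(K)-\eta-A_K|^p\le C\sum_{0\le j\le\log_2k}2^{j(p/2-\theta)} .
\end{equation}

Assume (P), so that $A_K$ may be deleted. If $\theta>1$, take $2<p<\min(p_0,2\theta)$. Then \eqref{moment} shows that $k\{\he_1(K)-\eta\}^2$ is uniformly integrable, and by Theorem~\ref{T:law} its mean tends to $\eta^2EH(T)^2$. If $\theta\le1$, take $p=2$. The right side of \eqref{moment} is $O(\log k)$ for $\theta=1$ and $O(k^{1-\theta})$ for $\theta<1$. The events in Lemma~\ref{L:knot}(c) with $\ell=2^j\ell_0$ are disjoint, so
\[
kE\{\he_1(K)-\eta\}^2\ge c\sum_{j\ge0:\ 2^j\ell_0\le c_1k}(2^j\ell_0/k)^{\theta-1},
\]
which has the same orders. Since $\log k\asymp\log n$, this proves (i).

Assume (L). Then $k\asymp\log^4n$, and $\theta>1/2$ because $q_*<1$. By \eqref{moment},
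\[
E\{\he_1(K)-\eta-A_K\}^2\le Ck^{-\min(\theta,1)}\log k=o\{(\log n)^{-2}\}.
\]
As $K/k$ is tight, $A_K\log n\to\omega$ in probability. On $\Omega_n$ we have $(A_K\log n)^2\le C\sqrt k|\beta_K|\le C\Theta$, by \eqref{beta} and Lemma~\ref{L:knot}(b). So the convergence also holds in $L^2$, which proves (ii).
\end{proof}

\subsection{Proofs for Section~\ref{S:bias}}

\begin{proof}[\textbf{Proof of Theorem~\ref{T:match}}]
Here $\gamma_*=\tau$, so the drift and the variance of $J_*(t)$ both equal $v(t):=\nu t^{1+2\tau}$. By time inversion,
\[
\chi(t):=J_*(t)/v(t)=1+w(1/v(t))
\]
for a standard Brownian motion $w$. Thus $\sigma:=1/v(T)$ is the first time at which $w$ reaches $-1$. By the reflection principle, $v(T)=1/\sigma$ has the $\chi_1^2$ law.

All the stochastic integrals that follow have smooth deterministic integrands, so they can be handled pathwise. We have
\[
dH=t^{-1}(dB+t^\tau dt)=t^{-1-\tau}dJ_*=\nu t^\tau d\chi+t^{\tau-1}\chi\,dt .
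\]
Hence $d(H-t^\tau\chi/\tau)=(\nu-1/\tau)t^\tau d\chi$. The function $H-t^\tau\chi/\tau$ tends to zero at infinity. With $t(r)$ the inverse of $1/v$, it follows that
\[
H(t)-\frac{t^\tau}\tau\chi(t)=\mathcal M(1/v(t)),\qquad\mathcal M(r):=\Bigl(\nu-\frac1\tau\Bigr)\int_0^rt(r')^\tau\,dw(r').
\]
The martingale $\mathcal M$ has quadratic variation $(1+1/\tau)^2/t$ at time $1/v(t)$. Since $\chi(T)=0$, we obtain $H(T)=\mathcal M(\sigma)$, and $\sigma$ is a stopping time for $w$.

Now $ET^{-1/2}=C\,E(\chi_1^2)^{-\nu/2}$ is finite because $\nu<1$. By the Burkholder--Davis--Gundy inequality the stopped martingale is uniformly integrable, so $EH(T)=0$. If $\tau>1/2$, then $\theta>1$ and
\[
EH(T)^2=\Bigl(1+\frac1\tau\Bigr)^2ET^{-1}=\Bigl(\frac{1+\nu}{1-\nu}\Bigr)^2\Bigl(\frac\nu2\Bigr)^\nu\frac{\Gamma(1/2-\nu)}{\sqrt\pi}.
\]
Division by $h_\tau=(1-\nu)^{-1-\nu}(4\nu)^\nu$ gives the stated limit. By Jensen's inequality, $2^{-\nu}\Gamma(1/2-\nu)/\sqrt\pi=E(\chi^2_1)^{-\nu}\ge1$. Together with $1+\nu\ge2^\nu$, this shows that the limit is at least $(1-\nu)^{\nu-1}>1$.
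\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{T:corr}}]
Under (P), $A_m+\beta_m/(1+\gamma_q+\tau)=A_m(1+\gamma_q)/(1+\gamma_q+\tau)$. By Theorem~\ref{T:approx} and the hypothesis, $\sqrt k(\tilde\eta_{q_1}-\tilde\eta_{q_2})(\lceil kt\rceil)$ converges in law, locally uniformly on $(0,\infty)$, to $\eta(N_{q_1}-N_{q_2})(t)$.

The process $e^{u/2}(N_{q_1}-N_{q_2})(e^u)$ is centred, Gaussian, stationary and non-degenerate. Its covariance tends to zero, so it is ergodic and takes both signs after any given time. Given $x$, it therefore takes both signs on $[\log x,\log x']$ with probability as close to one as we wish, if $x'$ is large. Hence $P(\tilde K\ge xk)\to1$ for every $x$.

On $\Omega_n\cap\{\Lambda\le k\le\tilde K\}$, \eqref{approx} gives
\[
\sqrt k\,|\he_1(\tilde K)-\eta|\ge c\sqrt k\,|\beta_{\tilde K}|-\zeta^*-1 .
\]
By Potter's bounds $\sqrt k|\beta_{\tilde K}|\ge c(\tilde K/k)^{\tau/2}$, which tends to infinity in probability.
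\end{proof}

\end{document}
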